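\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OP}{\mathcal{O}_{\P}}
\newcommand{\IV}{\mathit{IV}}
\newcommand{\RV}{\mathit{RV}}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Optimal volatility estimation from bid and ask quotes under endogenous noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately bid and ask quotes determine the integrated volatility of a latent efficient price when order placement reacts to that price and to earlier quotes. The noise is one-sided and has tail index $\alpha$ at its boundary. For all $0<\alpha\le2$ we find the minimax rate up to logarithmic factors. It is $n^{-1/(4\alpha+2)}$ for $\alpha\le1/2$ and $n^{-1/(2\alpha+3)}$ for $\alpha\ge1/2$. In the standard case $\alpha=1$ it equals $n^{-1/5}$, whereas $n^{-1/3}$ is attained under exogenous noise.

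The rate is achieved by sampling only when a recent bid and a recent ask nearly meet. This estimator does not use $\alpha$. It has an observable error bound which holds whenever the efficient price lies between bid and ask, and a slightly sparser version satisfies a feasible central limit theorem. The lower bound holds already if the conditional noise density differs from that of an i.i.d.\ model by a factor $1+\mathcal{O}(1/\log n)$. Its proof constructs a signed filter for a second martingale price which explains the same quotes with a different volatility. For $\alpha=1$, among other values, the two sides of the book together are polynomially more informative than one side.
\end{abstract}
\begin{keyword}
Boundary model \sep endogenous noise \sep integrated volatility \sep limit order book \sep minimax rate
\end{keyword}
\end{frontmatter}

\section{Introduction}
Intra-day quotes in a limit order book can be described by a latent efficient log-price $(X_t)$, a semi-martingale, which lies between the two sides of the book. Ask and bid quotes are then
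\begin{equation}\label{model}
A_i=X_{i/n}+\epsilon_i^A,\qquad B_i=X_{i/n}-\epsilon_i^B,\qquad \epsilon_i^A,\epsilon_i^B\ge0,\quad 1\le i\le n .
\end{equation}
This model of limit order microstructure noise (LOMN) is due to \cite{BJR}. For i.i.d.\ noise, independent of $X$, with $\P(\epsilon_i^A\le x)\sim\eta x$ as $x\downarrow0$, they showed that local minima of ask quotes estimate the integrated volatility at the optimal rate $n^{-1/3}$. Under regular, centered noise the optimal rate is $n^{-1/4}$, see \cite{GJ}. \cite{B24} treats spot volatility under LOMN, and \cite{BHR} develop jump tests. \cite{BGJ} introduce a tail index $\alpha$ through $\P(\epsilon_i^A\le x)\sim\eta x^\alpha$. They predict the rate $n^{-1/(\alpha+2)}$ and report estimates of $\alpha$ which are mostly below one.

These works assume exogenous noise. Traders, however, see the book and respond to price moves, and \cite{HL} document correlation between noise and efficient returns. \cite{BHR} close with two open directions, a general tail index and a relaxation of exogeneity, and they expect these to need new concepts. Positive results on endogenous noise in other models rest on additional structure. Examples are conditional centering \citep{JLMPV}, a linear dependence on returns \citep{KL}, a parametric function of order book variables \citep{LXZ,CP}, and uncertainty zones \citep{RR}. The appeal of \eqref{model} is that it replaces such structure by the inequality $B_i\le X_{i/n}\le A_i$. We ask what this inequality is worth once exogeneity is dropped.

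We show that for $0<\alpha\le2$ the minimax rate is, up to logarithmic factors,
\begin{equation}\label{rate}
\nu_n=\begin{cases}n^{-1/(4\alpha+2)},&\alpha\le1/2,\\ n^{-1/(2\alpha+3)},&\alpha\ge1/2.\end{cases}
\end{equation}
This has three consequences. First, \emph{the rate $n^{-1/3}$ depends on exogeneity}. At $\alpha=1$, a feedback which no test can detect slows it to $n^{-1/5}$. The classical rate $n^{-1/4}$ is beaten by a power of $n$ exactly when $\alpha<1/2$. Second, \emph{the two sides of the book should be used jointly}. So far, bids have served as a second sample of the same kind as asks. Under endogeneity, the decisive information lies in rare moments at which the two sides nearly meet. Third, \emph{jump detection is more robust than volatility estimation}. Local minima still detect jumps of nearly the order $n^{-1/(\alpha+2)}$.

Our estimator is a sparsely sampled realized volatility, as studied by \cite{ZMA}. As in \cite{RR}, it is computed at stopping times at which the efficient price can be recovered, here without a parametric model. The main difficulty is the lower bound. That correlated pricing errors obscure the efficient price is known from linear models, see \cite{Has}. In \eqref{model}, however, the price cannot simply be displaced, because quotes come arbitrarily close to it from both sides. We prescribe the conditional law of a second price given the quotes, and derive the noise from it afterwards. This approach is inspired by the intertwinings of \cite{RP} and by the mimicking theorem of \cite{Gy}. Conditional laws made of an atom and an exponential part appear for sticky Brownian motion in \cite{War}. Our construction uses signed exponential parts on several scales, which change sides to avoid incoming quotes.

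Section \ref{sec:2} contains the model, the estimator and the results. Section \ref{sec:3} concludes, and Section \ref{sec:4} gives all proofs.

\section{Theory}\label{sec:2}
\subsection{Model with endogenous, one-sided microstructure noise}
We observe \eqref{model} on a filtered probability space $(\Omega,\F,(\F_t),\P)$. The target is $\IV=\int_0^1\sigma_s^2\,ds$. We write $\ell=\log n$ throughout.

\begin{assump}\label{A1}
The efficient log-price is $X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s$, with an $(\F_t)$-Brownian motion $W$ and progressively measurable coefficients satisfying $|b_s|,|\sigma_s|\le M$. The variables $\epsilon_i^A,\epsilon_i^B\ge0$ are $\F_{i/n}$-measurable.
\end{assump}

\begin{assump}\label{A2}
There are $\alpha,\eta>0$ such that, for all $i$ and all $x,y\in(0,1]$,
\[\P\big(\epsilon_i^A\le x,\ \epsilon_i^B\le y\,\big|\,\F_{(i-1)/n}\big)\ge\eta\,(xy)^\alpha .\]
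\end{assump}

The noise may depend on past quotes and on past and current returns. It need not be stationary or have moments, and the volatility need not be smooth. Our proofs use Assumption \ref{A2} only for $x,y\ge\nu_n^2\ell$ when estimating $\IV$. Rounding the quotes outwards by at most $\nu_n^2$ is therefore allowed.

The lower bound is proved in a much smaller class. Fix a probability density
\begin{equation}\label{dens}
f(x)=x^{\alpha-1}g(x)\1\{x>0\},\qquad \log g\ \text{Lipschitz on }[0,\infty),
\end{equation}
with cumulative distribution function $F$. The Gamma densities of \cite{BGJ} are examples. For $\rho\in(0,1)$, let $\mathcal P_n(f,\rho)$ consist of the models satisfying Assumption \ref{A1} in which $(\epsilon_i^A,\epsilon_i^B)$, given $\F_{(i-1)/n}$ and $(X_t)_{t\le i/n}$, has a density $f_i$ with
\begin{equation}\label{class}
(1-\rho)f(x)f(y)\le f_i(x,y)\le(1+\rho)f(x)f(y).
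\end{equation}
All these models satisfy Assumption \ref{A2} with a common $\eta$.

\subsection{Statistical methods}
Let $\mathcal D_n=\{1,\frac12,\frac14,\ldots\}\cap[1/n,1]$. For $d\in\mathcal D_n$ set $k_d=\lfloor nd^2/\ell^2\rfloor$, and consider the running extremes
\[\underline A_i(d)=\min_{(i-k_d)\vee1\le k\le i}A_k,\qquad \overline B_i(d)=\max_{(i-k_d)\vee1\le k\le i}B_k .\]
We call the time $i/n$ \emph{$d$-tight} if $\underline A_i(d)-\overline B_i(d)\le3d$. At such a time the local mid quote $(\underline A_i(d)+\overline B_i(d))/2$ is close to the efficient price, however the quotes were chosen.

We call $d$ \emph{admissible} if each window $(jd,(j+1)d]$, $0\le j<1/d$, contains a $d$-tight time. For admissible $d$ and $H\in\mathcal D_n$ with $H\ge d$, let $\hat X_j$ be the local mid quote at the first $d$-tight time after $jH$. Set
\[\widehat{\IV}(d,H)=\sum_{j=1}^{1/H-1}(\hat X_j-\hat X_{j-1})^2,\qquad \hat Q(d,H)=\sum_{j=1}^{1/H-1}(\hat X_j-\hat X_{j-1})^4 .\]
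Let $\hat d$ be the smallest admissible value, with $\hat d=1$ if there is none. Our estimator is
\[\widehat{\IV}=\widehat{\IV}(\hat d,\hat d),\]
where an empty sum is zero. It uses none of $\alpha$, $\eta$ and $M$.

A simple balance explains \eqref{rate}. Errors of size $d$ which are correlated with returns can bias a realized volatility with spacing $H$ by $d/\sqrt H$. The sampling error is $\sqrt H$. Hence $H=d$ gives the accuracy $\sqrt d$. A bid and an ask, both within $d$ of the price and at most $d^2$ apart in time, occur about $nd^{2\alpha}(1+nd^2)$ times. We need $1/d$ such pairs, so that
\[nd^{2\alpha+1}(1+nd^2)\asymp1,\qquad\text{that is,}\quad d\asymp\nu_n^2 .\]
For $\alpha<1/2$ simultaneous quotes dominate. For $\alpha>1/2$ quotes from different times do.

\subsection{Adaptive estimation of the integrated volatility}
\begin{theo}\label{thm1}
\begin{enumerate}
\item[(i)] Under Assumption \ref{A1} alone, $(\hat d\log n)^{-1/2}\big(\widehat{\IV}-\IV\big)=\OP(1)$.
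\item[(ii)] Under Assumptions \ref{A1} and \ref{A2}, with any $\alpha>0$, we have $\P(\hat d\le2\nu_n^2\log n)\to1$ and
\[\widehat{\IV}-\IV=\OP\big(\nu_n\sqrt{\log n}\big).\]
\end{enumerate}
The statements hold uniformly over all models with the same constants.
\end{theo}

Part (i) bounds the error by an observable quantity. It remains valid with stale quotes or a large tick size, in which case $\hat d$ is large. Slightly sparser sampling yields confidence intervals.

\begin{cor}\label{clt}
Grant Assumptions \ref{A1} and \ref{A2}. Let $X$ not depend on $n$, with $\sigma$ c\`adl\`ag and $\IV>0$ almost surely. If the deterministic sequence $H_n\in\mathcal D_n$ satisfies $H_n\ell^2\to0$ and $H_n/(\nu_n^2\ell)\to\infty$, then
\[\frac{\widehat{\IV}(\hat d,H_n)-\IV}{\big(\frac23\hat Q(\hat d,H_n)\big)^{1/2}}\stackrel{d}{\longrightarrow}\mathcal N(0,1).\]
\end{cor}

\subsection{Asymptotic results on optimality}
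The next theorem is our main result.

\begin{theo}\label{thm2}
Let $f$ satisfy \eqref{dens} with $0<\alpha\le2$, let $0<\sigma\le M$, and set $\delta_n=\nu_n(\log n)^{-8}$. Let $\P_0$ be the model with $X=\sigma W$ and independent noise variables of density $f$, which are independent of $W$. There is a constant $C$ such that, for all large $n$, there exists a model $\P_1\in\mathcal P_n(f,C/\log n)$ with the following properties.
\begin{enumerate}
\item[(i)] The efficient price is $X=(1-\delta_n)\sigma W$.
\item[(ii)] The density $f_i$ depends only on $X_{i/n}$ and the earlier quotes.
\item[(iii)] The laws of $(A_i,B_i)_{1\le i\le n}$ under $\P_0$ and $\P_1$ are within $C/\log n$ in total variation.
\end{enumerate}
Consequently, for every fixed $\rho\in(0,1)$,
\begin{equation}\label{minimax}
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\P\in\mathcal P_n(f,\rho)}\P\big(|T_n-\IV|\ge\sigma^2\delta_n/2\big)\ge\tfrac12,
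\end{equation}
where the infimum extends over all estimators.
\end{theo}

By Theorems \ref{thm1} and \ref{thm2}, $\nu_n$ is the minimax rate up to logarithms. This is true both over the small class \eqref{class} and over the large class given by Assumption \ref{A2}, for any $\eta$ small enough that it contains the former. Since $\P_0$ is exogenous, one cannot adapt to exogeneity either. A confidence interval with coverage $1-q$ over $\mathcal P_n(f,\rho)$ has length at least $\sigma^2\delta_n$ with probability at least $1-2q-o(1)$, even when the noise is i.i.d.

The idea of the proof is as follows. Let $Z$ be the price under $\P_0$. A price with volatility reduced by the factor $1-\delta$ falls behind $Z$ by $\delta Z$. A restoring drift of size $\delta^2/d$ keeps this gap at the order $d$, and the drift is invisible if $\delta^2\ll d$. But quotes would fall into such a gap. We therefore let the gap be zero with weight close to one, and we move only its conditional mean, by small additional weights. These may be negative. A mean of either sign can thus be carried on either side of $Z$, and a single close quote is avoided by changing sides. Only two close quotes in quick succession force the mean back to zero. Such pairs are as frequent as the tight times of our estimator.

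The same construction shows that the estimator needs both sides of the book.

\begin{prop}\label{oneside}
If only the ask quotes are observed, Theorem \ref{thm2} holds for them with $\nu_n$ replaced by $n^{-1/(2\alpha+4)}$ for $1\le\alpha\le2$, and by $n^{-1/4}$ for $0<\alpha<1$.
\end{prop}

The second side thus gains a power of $n$ for $\alpha<1/2$ and for $1\le\alpha\le2$. We finally record the elementary fact that a jump test of the type proposed by \cite{BHR} withstands endogeneity.

\begin{prop}\label{jumps}
Grant Assumptions \ref{A1} and \ref{A2}, and replace $X_t$ in \eqref{model} by $X_t+\Delta_n\1\{t\ge\theta\}$, with $\theta\in(0,1)$. Let $x_n=(\ell^4/n)^{1/(\alpha+2)}$, and take minima of the asks over consecutive blocks of $\lceil nx_n^2/\ell^2\rceil$ observations. Reject if two adjacent minima differ by more than $3x_n$. The rejection probability tends to zero if $\Delta_n=0$, and to one if $|\Delta_n|>9x_n$.
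\end{prop}

\section{Conclusion}\label{sec:3}
The inequality $B_i\le X_{i/n}\le A_i$ and a lower bound on the flow of competitive quotes suffice for inference on volatility under otherwise arbitrary adapted noise. The attainable accuracy is \eqref{rate}, and it is determined by how often the two sides of the book nearly meet. The faster rates of the exogenous theory rely on an assumption which the quotes cannot confirm.

Our bounds differ by a power of $\log n$. We have not determined the minimax rate for $\alpha>2$, for different tail indices on the two sides, or for prices with jumps. The results are asymptotic, and the finite-sample calibration of the tightness rule remains to be studied.

\section{Proofs}\label{sec:4}
Constants $c,C>0$ do not depend on $n$ and may change from line to line. We take $n$ large. A quantity is \emph{negligible} if it is $\mathcal O(n^{-k})$ for every $k$, uniformly in all indices. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. The total variation norm is $\|\cdot\|$.

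\subsection{Error bounds for sampling at tight times}
By the exponential inequality for continuous martingales,
\[\Omega_n=\big\{|X_{i/n}-X_{k/n}|\le\ell\sqrt{|i-k|/n}\ \text{ for all }i,k\big\}\]
holds w.o.p. On $\Omega_n$ we have $\underline A_i(d)\ge X_{i/n}-d$ and $\overline B_i(d)\le X_{i/n}+d$. At a $d$-tight time it follows that $\underline A_i(d)\le X_{i/n}+4d$ and $\overline B_i(d)\ge X_{i/n}-4d$. The local mid quote is then within $3d$ of $X_{i/n}$.

Let $\RV_H=\sum_{j=1}^{1/H}(X_{jH}-X_{(j-1)H})^2$. It\^o's formula gives $\E(\RV_H-\IV)^2\le CH$.

\begin{lem}\label{lem1}
For $d\le H$ in $\mathcal D_n$ there is a random variable $R(d,H)$, with $\E R(d,H)^2\le C(d+H^2)$, such that $|\widehat{\IV}(d,H)-\RV_H|\le R(d,H)$ on $\Omega_n\cap\{d\text{ is admissible}\}$.
\end{lem}
\begin{proof}
For $0\le j<1/H$, let $\tau_j$ be the first $d$-tight time in $(jH,jH+d]$, or $jH+d$ if there is none. These are stopping times. Put $\tau_{-1}=0$. Let $V$ be the sum of squared increments of $X$ along $0,\tau_0,\ldots,\tau_{1/H-1},1$. By It\^o's formula $V-\RV_H=2\int_0^1U_t\,dX_t$, where
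\[U_t=X_{jH}-X_{\tau_{j-1}}\1\{t\le\tau_j\}-X_{\tau_j}\1\{t>\tau_j\},\qquad t\in(jH,(j+1)H].\]
This process is predictable. We have $\E U_t^2\le CH$ for $t\le jH+d$ and $\E U_t^2\le Cd$ otherwise. Hence $\E(V-\RV_H)^2\le Cd$.

Let $V'$ be $V$ without its first and last summand. Then $\E(V-V')^2\le CH^2$. On the stated event $|\hat X_j-X_{\tau_j}|\le3d$, so the triangle inequality yields $|\widehat{\IV}(d,H)^{1/2}-(V')^{1/2}|\le6d/\sqrt H\le6\sqrt d$. We can take $R(d,H)=|V'-\RV_H|+12\sqrt{dV'}+36d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Set $R_d=R(d,d)+|\RV_d-\IV|$, so that $\E R_d^2\le Cd$. On $\Omega_n\cap\{\hat d<1\}$ the error is at most $R_{\hat d}$. If $\hat d=1$ it is at most $M^2$. As $\mathcal D_n$ has $\mathcal O(\ell)$ elements, $\E\max_dR_d^2/d\le C\ell$. This proves (i).

Let $d_n$ be the element of $\mathcal D_n$ in $[\nu_n^2\ell,2\nu_n^2\ell)$. Since $\E\sum_{d\le d_n}R_d^2\le Cd_n$, part (ii) follows once $d=d_n$ is admissible with probability tending to one.

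Let $\alpha<1/2$. A time with $\epsilon_i^A,\epsilon_i^B\le d$ is $d$-tight. By successive conditioning, a given window has no such time with probability at most $\exp(-cnd^{2\alpha+1})\le\exp(-c\ell^{2\alpha+1})$.

Let $\alpha\ge1/2$. Then $k_d\ge1$, and $k=\lceil k_d/2\rceil\asymp nd^2/\ell^2$ satisfies $kd^\alpha\to0$. Consider a group of $2k$ consecutive observations. Call it successful if its first half has some $\epsilon_i^A\le d$ and its second half has some $\epsilon_i^B\le d$. Given the past, this has probability at least $c(kd^\alpha)^2$. On $\Omega_n$ the last time of a successful group is $d$-tight. Each window contains at least $cnd/k$ disjoint groups. None of them is successful with probability at most
\[\exp(-cnkd^{2\alpha+1})\le\exp(-cn^2d^{2\alpha+3}/\ell^2)\le\exp(-c\ell^{2\alpha+1}).\]
In both cases a union bound over at most $n$ windows completes the proof.
\end{proof}

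\begin{proof}[Proof of Corollary \ref{clt}]
Write $H=H_n$. By Theorems 5.4.2 and 3.4.1 of \cite{JP}, $H^{-1/2}(\RV_H-\IV)$ converges stably to a centered mixed normal variable with variance $2\int_0^1\sigma_s^4ds$, and $(3H)^{-1}\sum_j(X_{jH}-X_{(j-1)H})^4\to\int_0^1\sigma_s^4ds$ in probability.

We work on $\Omega_n\cap\{\hat d\le d_n\}$. Lemma \ref{lem1} gives $\E\sum_{d\le d_n}R(d,H)^2\le C(d_n+H^2\ell)=o(H)$, so $\widehat{\IV}(\hat d,H)$ can replace $\RV_H$. Moreover, $|\hat X_j-X_{jH}|\le3d_n+\sup_{t\le d_n}|X_{jH+t}-X_{jH}|$. Thus $\sum_j(\hat X_j-X_{jH})^4=\OP(d_n^2/H)=o_{\P}(H)$. By Minkowski's inequality $\hat Q(\hat d,H)/(3H)\to\int_0^1\sigma_s^4ds$ in probability, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{jumps}]
A block has no $\epsilon_i^A\le x_n$ with probability at most $e^{-\eta\ell^2}$. On $\Omega_n$, the values $X_{i/n}$ over three consecutive blocks differ by at most $2x_n$. Without a jump, minima at most two blocks apart therefore differ by at most $3x_n$ w.o.p. With a jump, the minima on the two blocks adjacent to the one containing $\theta$ differ by more than $6x_n$ w.o.p. One of the two intermediate differences then exceeds $3x_n$.
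\end{proof}

\subsection{Construction of a signed filter}\label{sec:con}
We turn to Theorem \ref{thm2}. Write $\nu=\nu_n$, $\delta=\nu\ell^{-8}$ and $\lambda=\sigma/\sqrt n$. Under $\P_0$ the quotes are
\[Y_i=(A_i,B_i)=(\lambda Z_i+e_i^A,\ \lambda Z_i-e_i^B),\qquad Z_i=\zeta_1+\dots+\zeta_i ,\]
with independent $\zeta_i\sim\mathcal N(0,1)$ and $e_i^A,e_i^B\sim f$. Let $\HH_i$ be generated by these variables up to step $i$. From now on $\P$ and $\E$ refer to this model.

We construct $\HH_i$-measurable signed measures $K_i$. They play the role of the conditional law of the gap $Z_i-X_{i/n}/\lambda$, where $X$ is the second price.

\paragraph{Scales}
Set
\[a=\nu^2\sqrt n\,\ell^{-5},\qquad\kappa=\frac{\ell^2}{n\nu^2},\qquad m=\lceil a^2\ell^8\rceil=\lceil n\nu^4\ell^{-2}\rceil,\qquad p=F(\sigma\nu^2)\asymp\nu^{2\alpha}.\]
By \eqref{rate}, $n\nu^{4\alpha+2}\le1$ and $n\nu^{2\alpha+3}\le1$, while $n\nu^{2\alpha+2}$ is a positive power of $n$. Hence
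\begin{equation}\label{P2}
p^2m\le C\kappa\ell^{-2},\qquad pm\le C(\nu^{2\alpha}+\nu),\qquad\kappa\le p .
\end{equation}
The first inequality determines the rate. We also have $\nu^2\le\kappa m\le\kappa+\nu^2$. We can thus fix $\varepsilon>0$ with $(\kappa m)^{\alpha/2}\le n^{-9\varepsilon}$, which implies $\kappa m\le n^{-9\varepsilon}$.

Let $J\ge1$ be the smallest integer with $n^{-2J\varepsilon}m\le n^{-\varepsilon}$. It is bounded in $n$. We use the \emph{levels} $1,\ldots,J,+,-$, with
\[c_j=\delta\ell^4n^{j\varepsilon},\quad\gamma_j=n^{-2j\varepsilon}\quad(1\le j\le J),\qquad c_\pm=\pm a .\]
The index $J+1$ stands for the pair $\pm$, with $c_{J+1}=a$ and $\gamma_{J+1}=\kappa$. For every index put
\[w_j=\lambda|c_j|\ell^5,\qquad p_j=F(w_j),\qquad m_j=\lceil c_j^2\ell^8\rceil .\]
For $\pm$ and $J+1$, the last two quantities equal $p$ and $m$. With $j^*=(j+1)\wedge(J+1)$ we have
\begin{equation}\label{P1}
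\begin{gathered}
c_j\sqrt{\gamma_j}=\delta\ell^4,\qquad\gamma_jm_{j^*}\le n^{-\varepsilon},\qquad p_jm_j\to0\qquad(j\le J+1),\\
c_j\le n^{-\varepsilon}c_{j+1},\qquad p_j\le n^{-2\varepsilon}\gamma_j\qquad(j\le J),\qquad m_1=1 .
\end{gathered}
\end{equation}
Indeed, $c_1^2\ell^8=\nu^2n^{2\varepsilon}\le n^{-7\varepsilon}$, and $\gamma_jm_{j+1}\le\gamma_j+\nu^2n^{2\varepsilon}$ for $j<J$. Minimality of $J$ gives $\gamma_Jm\ge n^{-3\varepsilon}$. Therefore $(c_J/a)^2=\kappa/\gamma_J\le n^{3\varepsilon}\kappa m$. Finally, for $j\le J$,
\[p_j/\gamma_j\le p_J/\gamma_J\le Cn^{3\varepsilon}pm\,(c_J/a)^\alpha\le Cn^{-3\varepsilon}.\]

\paragraph{Open levels}
A quote is \emph{near} for level $j$ if its noise variable is at most $w_j$. Level $j$ is \emph{open} at step $i$ if $i\ge m_j$ and the steps $i-m_j+1,\ldots,i$ contain
\begin{itemize}
\item no near quote, for $j=1,\ldots,J$;
\item no near bid and at most one near ask, for $j=+$;
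\item no near ask and at most one near bid, for $j=-$.
\end{itemize}
Denote this event by $O_i^j$. The level is \emph{available} at step $i$ if $i\ge m_j$ and the same condition holds for the steps $i-m_j+1,\ldots,i-1$. Availability is $\HH_{i-1}$-measurable. A level which is open at $i-1$ or at $i$ is available at $i$, and level $1$ is always available. We call $J+1$ open, or available, if both $+$ and $-$ are.

Put $G_i^j=\1_{O_i^j}/\P(O_i^j|\HH_{i-1})$ if level $j$ is available, and $G_i^j=0$ otherwise. On $O_i^j$ we have $1\le G_i^j\le1+Cp_j$.

\paragraph{The recursion}
Let $\EE_c$ be the law of $c$ times a standard exponential variable, so that $\EE_0$ is the point mass at zero. We take
\[K_i=r_i^0\,\EE_0+\sum_jr_i^j\,\EE_{c_j},\qquad r_i^0=L_i-\sum_jr_i^j,\]
where the sums run over all levels. Initially $L_0=1$ and $r_0^j=0$ for every level. Write
\[D_i=r_i^+-r_i^-,\quad S_i=r_i^++r_i^-,\quad\Theta_i^j=\sum_{k=1}^jc_kr_i^k\ \ (j\le J),\quad\Theta_i^{J+1}=\Theta_i^J+aD_i .\]
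The $\Theta_i^j$ are the partial first moments of $K_i$. The following $\HH_{i-1}$-measurable controls pass the first moment from each level to the next. Set $\beta_i^0=0$ and, for $1\le j\le J+1$,
\[\beta_i^j=\gamma_j\Theta_{i-1}^j\1\{j\text{ and }j^*\text{ are available at }i\},\qquad u_i^j=\beta_i^{j-1}-\beta_i^j .\]
With $\gamma=p\ell$, the last control is split as
\[u_i^\pm=\tfrac12\big(u_i^{J+1}\mp a\gamma S_{i-1}\big)\1\{J+1\text{ is available at }i\}.\]

Let $\chi$ and $\phi$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,(1-\delta)^2)$. Define
\[\omega=\phi/\chi,\qquad h(z)=\frac1{\chi(z)}\int_{-\infty}^z(\phi-\chi)=\frac1{\chi(z)}\int_z^{z/(1-\delta)}\chi .\]
The functions $h$ and $1-\omega$ are centered under $\chi$, and both are bounded in modulus by $C\delta(1+z^2)$.

Step $i$ has two parts. The first one responds to the price increment:
\begin{align}
L_i&=L_{i-1}-\zeta_i\beta_i^{J+1},\label{Lup}\\
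\tilde r_i^j&=r_{i-1}^j+\frac{r_{i-1}^jh(\zeta_i)+u_i^j}{c_j}+\zeta_iu_i^j+\1\{j=1\}\,r_{i-1}^0\Big(1-\omega(\zeta_i)+\frac{h(\zeta_i)}{c_1}\Big).\label{rup}
\end{align}
The second one responds to the quotes:
\begin{equation}\label{qup}
r_i^j=G_i^j\tilde r_i^j\quad(1\le j\le J),\qquad r_i^\pm=G_i^\pm\big(\tilde r_i^\pm+(G_i^\mp-1)\tilde r_i^\mp\big).
\end{equation}
Thus $r_i^j=0$ outside $O_i^j$. With $\tilde D_i=\tilde r_i^+-\tilde r_i^-$, equation \eqref{qup} gives
\begin{equation}\label{switch}
D_i=\tilde D_i\big(1-(G_i^+-1)(G_i^--1)\big).
\end{equation}
This identity shows why an isolated near quote does little harm. It empties one side, but changes $D$ only by a factor $1+\mathcal O(p)$.

The next lemma says that $K_i$ describes a price with increment density $\phi$.

\begin{lem}\label{lem2}
For every bounded measurable $\varphi$,
\[\E\Big[\int\varphi(Z_i-q)K_i(dq)\,\Big|\,\HH_{i-1}\Big]=\iint\varphi(Z_{i-1}-q+z)\,\phi(z)\,dz\,K_{i-1}(dq).\]
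\end{lem}
\begin{proof}
If a level is unavailable, then $r_{i-1}^j=u_i^j=0$, and hence $\tilde r_i^j=r_i^j=0$. If it is available, $G_i^j$ has mean one given $\HH_{i-1}$ and $\zeta_i$. If both $+$ and $-$ are available, the preceding $m-1$ steps contain no near quote. Then $G_i^+$ depends only on $e_i^B$ and $G_i^-$ only on $e_i^A$, so they are conditionally independent. In all cases $\E[r_i^j|\HH_{i-1},\zeta_i]=\tilde r_i^j$. We may therefore replace $K_i$ by the measure $\tilde K_i$ with weights $\tilde r_i^j$ and total mass $L_i$.

Let $\mathcal Sv(z)=zv(z)-v'(z)$ be the Gaussian Stein operator. Then $(v\chi)'=-\chi\,\mathcal Sv$ and $\mathcal Sh=1-\omega$. Put $v^j=(r_{i-1}^j+\1\{j=1\}r_{i-1}^0)h+u_i^j$. The controls of all levels sum to $-\beta_i^{J+1}$. Comparing weights and total masses, we see that \eqref{Lup} and \eqref{rup} amount to
\[\tilde K_i=\omega(\zeta_i)K_{i-1}+\sum_j\Big[\Big(\frac{v^j}{c_j}+\mathcal Sv^j\Big)(\zeta_i)\,\EE_{c_j}-\frac{v^j(\zeta_i)}{c_j}\,\EE_0\Big].\]
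The first term gives the right-hand side of the lemma. For the $j$th bracket let $V=v^j\chi/c_j$, so that $(v^j/c_j+\mathcal Sv^j)\chi=V-c_jV'$. For either sign of $c_j$,
\[\int_0^\infty(V-c_jV')(x+c_jt)\,e^{-t}dt=-\int_0^\infty\frac{d}{dt}\big[V(x+c_jt)e^{-t}\big]dt=V(x).\]
Multiplying by $\varphi(Z_{i-1}+x)$ and integrating over $x$ shows that the bracket contributes zero.
\end{proof}

\subsection{Crucial lemmas on the size of the filter}
We start with a deterministic fact.

\begin{lem}\label{lem3}
Let $x_0=0$, $0<k\le1$, $b>0$, and $\xi_i=x_i-(1-k)x_{i-1}$ for $1\le i\le N$. Suppose that $|\sum_{i\in I}\xi_i|\le\frac b4(1+k|I|)$ for every interval $I$ of indices throughout which $|x_i|>b/2$. Then $\max_{i\le N}|x_i|\le b$.
\end{lem}
\begin{proof}
Suppose $x_i>b/2$, and let $i-T$ be the last earlier index with $x_{i-T}\le b/2$. Summing the recursion gives
\[x_i\le\tfrac b2-\tfrac b2k(T-1)+\tfrac b4(1+kT)\le b .\]
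Negative values are treated in the same way.
\end{proof}

Let $\tau$ be the first step $i\le n$ at which one of the bounds
\begin{equation}\label{stop}
|L_i-1|\le1/\ell,\qquad|\Theta_i^j|\le c_j/\ell\quad(1\le j\le J+1),\qquad|S_i|\le4/\ell
\end{equation}
fails, with $\tau=\infty$ if there is none. The bounds on the $\Theta_i^j$ imply $|D_i|\le2/\ell$. Together, the bounds \eqref{stop} imply $|r_i^j|\le3/\ell$ for every level, and $|r_i^0-1|\le C/\ell$.

\begin{lem}\label{lem4}
The probability $\P(\tau\le n)$ is negligible, and so is $\E[\|K_i\|\1\{\tau=i\}]$.
\end{lem}
\begin{proof}
\emph{Step 1: the controls.} Let $i\le\tau$. By \eqref{P1} and $c_{j^*}\le\sqrt{m_{j^*}}\,\ell^{-4}$,
\[c_j|\beta_i^j|\le c_{j^*}|\beta_i^j|\le c_{j^*}\sqrt{\gamma_j}\,\delta\ell^4\le\delta .\]
By \eqref{P2}, $a^2\gamma|S_{i-1}|\le4a^2p\le4a\sqrt{p^2m}\,\ell^{-4}\le4\delta$. Hence, for every level,
\begin{equation}\label{ubound}
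|c_ju_i^j|\le C\delta,\qquad|u_i^j/c_j|\le C/\ell .
\end{equation}
Since $\delta/|c_j|\le n^{-\varepsilon}$, equations \eqref{Lup}--\eqref{qup} give $\|K_i\|\le C(1+\zeta_i^2)$. The second claim thus follows from the first by the Cauchy--Schwarz inequality. The same equations give
\begin{equation}\label{rbound}
|\tilde r_i^j|+|r_i^j|\le C/\ell\qquad\text{if }i\le\tau\text{ and }|\zeta_i|\le\ell .
\end{equation}

\emph{Step 2: sums over intervals.} W.o.p.\ we have $\max_i|\zeta_i|\le\ell$, and the following bounds hold for all intervals $I\subset\{1,\ldots,n\}$, where $T=|I|$.
\begin{enumerate}
\item[(a)] $|\sum_{i\in I}\pi_i\,v(\zeta_i)|\le\ell^2\sqrt T$, for any given predictable sequence with $|\pi_i|\le1$ and any given centered $v$ with $|v(z)|\le1+z^2$.
\item[(b)] $|\sum_{i\in I,\,i\le\tau}\tilde r_i^k(G_i^k-1)|\le C\ell(1+\sqrt{p_kT})$, for $1\le k\le J$.
\item[(c)] For $1\le j\le J+1$, at most $Cm_j(\ell^2+p_jT)$ steps of $I$ are such that $j$ is not open.
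\end{enumerate}
For (a), the conditional moment generating function of a summand is at most $e^{Ct^2}$ for $|t|\le1/4$. We apply Chernoff's bound with $t=\pm1/(4\sqrt T)$.

For (b), insert the indicator of $|\zeta_i|\le\ell$ and divide by the bound in \eqref{rbound}. Given $\HH_{i-1}$ and $\zeta_i$, the summands are then centered, bounded by one, and have variance at most $Cp_k$. Their moment generating function is at most $e^{Cp_kt^2}$ for $|t|\le1$, and we take $t=\pm1/(1+\sqrt{p_kT})$.

For (c), Chernoff's bound shows that $T+m_j$ consecutive steps contain at most $\ell^2+4p_j(T+m_j)$ near quotes. Each of them affects at most $m_j$ steps, and fewer than $m_j$ further steps have $i<m_j$.

Each bound fails with probability at most $Ce^{-c\ell^2}$, so we can take a union over all intervals. We use (a) for a bounded number of choices of $(\pi,v)$. From now on we work on the resulting event, with indices $i\le N=\tau\wedge n$.

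\emph{Step 3: the first moments.} Fix $1\le j\le J+1$. By \eqref{rup}--\eqref{switch},
\[\Theta_i^j-(1-\gamma_j)\Theta_{i-1}^j=\xi_i^{(1)}+\xi_i^{(2)}+\xi_i^{(3)}+\xi_i^{(4)} .\]
Here $\xi_i^{(1)}$ collects the terms containing $h(\zeta_i)$, $1-\omega(\zeta_i)$ or $\zeta_i$ in \eqref{rup}, multiplied by the respective scales, and
\[\xi_i^{(2)}=\gamma_j\Theta_{i-1}^j-\beta_i^j,\qquad\xi_i^{(3)}=\sum_{k=1}^{j-1}c_k\tilde r_i^k(G_i^k-1),\]
\[\xi_i^{(4)}=\begin{cases}c_j\tilde r_i^j(G_i^j-1),&j\le J,\\-a\tilde D_i(G_i^+-1)(G_i^--1),&j=J+1.\end{cases}\]
Let $I$ be an interval throughout which $|\Theta_i^j|>c_j/(2\ell)$. We show that each of the four sums over $I$ is $o(c_j/\ell)(1+\gamma_jT)$, uniformly in $I$.

By (a), \eqref{ubound} and $c_1\le1$, the first sum is at most
\[C\delta\ell^2\sqrt T=C\ell^{-2}c_j\sqrt{\gamma_jT}\]
in modulus. The term $\xi_i^{(2)}$ vanishes when $j$ and $j^*$ are open. By (c), the second sum is at most $C(c_j/\ell)\gamma_jm_{j^*}(\ell^2+p_{j^*}T)$, which suffices by \eqref{P1}. For $k<j$ we have $c_k\le n^{-\varepsilon}c_j$ and $c_k\sqrt{p_k}\le n^{-\varepsilon}c_j\sqrt{\gamma_j}$. By (b), the third sum is at most $C\ell n^{-\varepsilon}c_j(1+\sqrt{\gamma_jT})$.

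For the fourth sum, note that by \eqref{rbound} the levels below $j$ contribute only $o(c_j/\ell)$ to $\Theta_i^j$. If $j\le J$, it follows that $r_i^j\ne0$ on $I$. The level is then open throughout $I$, and the sum is at most $C(c_j/\ell)p_jT$, where $p_j=o(\gamma_j)$.

If $j=J+1$, it follows that $D_i\neq0$ on $I$, so at least one of $\pm$ is open. Then $|(G_i^+-1)(G_i^--1)|$ is at most $Cp$, and at most $Cp^2$ if both are open. By (c), the sum is at most
\[C(a/\ell)\big(pm\ell^2+p^2mT\big)=o(a/\ell)(1+\kappa T),\]
where we used \eqref{P2}.

Lemma \ref{lem3} now yields $|\Theta_i^j|\le c_j/\ell$ for all $j$ and all $i\le N$. In particular $|D_i|\le2/\ell$ for $i\le N$.

\emph{Step 4: the remaining bounds.} If $|S_i|>2/\ell$, then $|S_i|>|D_i|$. Both $r_i^+$ and $r_i^-$ are then nonzero, so both levels are open. In this case \eqref{rup} and \eqref{qup} give
\[S_i-(1-\gamma)S_{i-1}=D_{i-1}h(\zeta_i)/a+\zeta_iu_i^{J+1}+\mathcal O(p/\ell).\]
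We have $\delta/a=\sqrt\kappa\,\ell^{-4}\le\sqrt\gamma\,\ell^{-4}$ and $p=\gamma/\ell$. By (a) and \eqref{ubound}, the sum over an interval of such steps is at most $C\ell^{-2}(\sqrt{\gamma T}+\gamma T)$ in modulus. Lemma \ref{lem3} yields $|S_i|\le4/\ell$.

Finally, $|\beta_i^{J+1}|\le\kappa a/\ell=\ell^{-4}n^{-1/2}$, so (a) and \eqref{Lup} give $|L_i-1|\le\ell^{-2}$. All bounds \eqref{stop} thus hold at $N=\tau\wedge n$. This forces $\tau>n$.
\end{proof}

Next we show that an open level moves the price only to positions which the quotes leave plausible. Write $Y_{\le i}=(Y_1,\ldots,Y_i)$.

\begin{lem}\label{lem5}
For every level $j$ and step $i$ there are events $\Gamma_q$, jointly measurable in $q$ and the outcome, such that $\int\P(\Gamma_q^c)\,\EE_{c_j}(dq)$ is negligible and, for all measurable $\varphi\ge0$,
\[\int\E\big[\varphi(Y_{\le i},Z_i-q)\1_{O_i^j\cap\Gamma_q}\big]\,\EE_{c_j}(dq)\le C\,\E\,\varphi(Y_{\le i},Z_i).\]
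\end{lem}
\begin{proof}
We may assume $i\ge m_j$ and, by symmetry, $c_j>0$. Put $\Gamma_q=\emptyset$ for $q>c_j\ell^2$. These values have $\EE_{c_j}$-measure $e^{-\ell^2}$. For $0\le q\le c_j\ell^2$, keep the quotes fixed and shift the path to
\[z_k'=z_k-q\theta_k,\qquad\theta_k=(k-i+m_j)_+/m_j,\qquad k\le i .\]
This raises the $k$th ask noise and lowers the $k$th bid noise by $t_k=\lambda q\theta_k\le w_j\ell^{-3}$. On $O_i^j$ no bid in the window is near, so all noise variables stay positive. Let $P(z,y)$ be the joint density of $(Z_k,Y_k)_{k\le i}$. On $O_i^j$ the ratio $P(z,y)/P(z',y)$ is a product of three factors.

The Gaussian factor is $\exp\big(-q(z_i-z_{i-m_j})/m_j+q^2/(2m_j)\big)$. Since $q/\sqrt{m_j}\le\ell^{-2}$, it is at most $2$ w.o.p.

The quotes which are not near contribute $\exp(\sum\xi)$. The sum has $2m_j$ independent terms of the form
\[\xi=\log\big(f(e)/f(e+t)\big)\1\{e>w_j\},\qquad e\sim f,\quad|t|\le w_j\ell^{-3}.\]
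By \eqref{dens}, $|\xi|\le C|t|(1+1/e)\1\{e>w_j\}\le C\ell^{-3}$. As $\alpha\le2$ and $w_j\ge1/n$, integration gives $\E\xi^2\le Cp_j\ell^{-5}$. Also $|\E\exp(-\xi)-1|=|F(w_j+t)-F(w_j)|\le Cp_j\ell^{-3}$. A Taylor expansion yields first $|\E\xi|\le Cp_j\ell^{-3}$, and then $\E\exp(\ell^2\xi)\le1+Cp_j$. Since $p_jm_j\to0$, Markov's inequality gives $\P(\sum\xi>1)\le2\exp(-\ell^2)$.

Let $\Gamma_q$ be the event that the product of these two factors is at most $6$. It holds w.o.p., uniformly in $q\le c_j\ell^2$.

The third factor comes from the near ask, if there is one. If its noise exceeds $w_j/2$, the factor is at most $2$. Otherwise its shifted noise is below $w_j$, and is the smallest shifted ask noise in the window. Denote this smallest value by $x$ and its index by $k$. Both are functions of $(z',y)$ alone. On $O_i^j\cap\Gamma_q$ we obtain
\[P(z,y)\le6P(z',y)\Big(2+\1\{x\le w_j\}\frac{f(x-\lambda q\theta_k)}{f(x)}\Big).\]
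Under $\EE_{c_j}$, the variable $\lambda q\theta_k$ has a decreasing density $\vartheta$ on $(0,\infty)$, so $\vartheta(x/2)\le2/x$. For $0<x\le w_j$ it follows that
\[\int_0^xf(x-t)\vartheta(t)\,dt\le\sup_{[x/2,x]}f+\frac2xF(x/2)\le Cf(x).\]
Substitute $z'$ for $z$, with Jacobian one, and integrate over $q$ first. Since $z_i'=z_i-q$, this proves the lemma.
\end{proof}

\subsection{Proofs of the lower bounds}
\begin{proof}[Proof of Theorem \ref{thm2}]
It remains to turn the signed filter into a probability model. Let $\Pi_i$ be the law of $(Y_{\le i},Z_i)$. Define a signed measure on the same space by
\[\mu_i(\varphi)=\E\Big[\1\{\tau>i\}\int\varphi(Y_{\le i},Z_i-q)\,K_i(dq)\Big].\]
On $\{\tau>i\}$ we have $|r_i^0-1|\le C/\ell$ and $|r_i^j|\le3\ell^{-1}\1_{O_i^j}$. By Lemmas \ref{lem4} and \ref{lem5}, $\mu_i-\Pi_i$ is the sum of a measure with negligible norm and a measure whose modulus is at most $C\ell^{-1}\Pi_i$. Hence
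\begin{equation}\label{close}
\mu_i=(1+\psi_i)\Pi_i+R_i,\qquad\sup|\psi_i|\le C/\ell,\qquad\|R_i\|\text{ negligible}.
\end{equation}

Let $T_i(y_{<i},x;\cdot)$ be the probability distribution of $y_i=(A,B)$ with density proportional to
\[\big(1+\psi_i(y_{<i},y_i,x)\big)\,f(A-\lambda x)\,f(\lambda x-B).\]
We define $\P_1$ as follows. Take $X=(1-\delta)\sigma W$. At time $i/n$, draw $Y_i$ from $T_i(Y_{<i},X_{i/n}/\lambda;\cdot)$, using a new random variable which is independent of $W$ and of the earlier draws. Then $W$ is a Brownian motion in the filtration generated by $W$ and these variables. By \eqref{close}, condition \eqref{class} holds with $\rho=C/\ell$. This proves (i) and (ii).

Let $\Phi$ be the Markov kernel which adds an independent variable of density $\phi$ to the last coordinate. The law $Q_i$ of $(Y_{\le i},X_{i/n}/\lambda)$ under $\P_1$ satisfies $Q_i=(Q_{i-1}\Phi)\otimes T_i$, and $Q_0=\mu_0$.

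Let $\mu_i^-$ be the marginal of $\mu_i$ obtained by integrating out $y_i$. The measure $(1+\psi_i)\Pi_i$ has the conditional distribution $T_i$, so $\|\mu_i-\mu_i^-\otimes T_i\|\le2\|R_i\|$. Lemma \ref{lem2}, applied on $\{\tau>i-1\}\in\HH_{i-1}$, gives $\|\mu_i^--\mu_{i-1}\Phi\|\le\E[\|K_i\|\1\{\tau=i\}]$. Markov kernels do not increase the total variation norm, and therefore
\[\|Q_i-\mu_i\|\le\|Q_{i-1}-\mu_{i-1}\|+\E\big[\|K_i\|\1\{\tau=i\}\big]+2\|R_i\| .\]
By Lemma \ref{lem4}, $\|Q_n-\mu_n\|$ is negligible. With \eqref{close} we obtain $\|Q_n-\Pi_n\|\le C/\ell$, which implies (iii).

The two integrated volatilities differ by at least $\sigma^2\delta$. Hence no value of an estimator lies at a distance less than $\sigma^2\delta/2$ from both. By (iii), the two error probabilities sum to at least $1-C/\ell$. This proves \eqref{minimax}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oneside}]
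Delete the bids and use the scales of Section \ref{sec:con} with the new value of $\nu$. We still have $\nu^2\le\kappa m\le\kappa+\nu^2$, and $pm\le C(\nu^{2\alpha}+\ell^{-2})\to0$. The derivation of \eqref{P1} used nothing else.

Declare level $-$ never open or available. Declare $+$ and $J+1$ open and available exactly when $i\ge m$. Set $u_i^+=u_i^{J+1}$ and $u_i^-=0$. Then $r_i^-=0$, $r_i^+=\tilde r_i^+$ and $S_i=D_i$. Lemma \ref{lem2} holds as before.

In Lemma \ref{lem4}, the relations \eqref{P2} entered in three places: the term $a\gamma S_{i-1}$ of the controls, the term $\xi_i^{(4)}$ for $j=J+1$, and the bound on $S_i$. The first two terms are now absent, and $|S_i|=|D_i|\le2/\ell$. So Lemma \ref{lem4} remains valid.

In Lemma \ref{lem5}, only the third factor for level $+$ has to be reconsidered. For $\alpha<1$ we have $m=1$, so there is at most one near ask and the proof applies unchanged. For $\alpha\ge1$, \eqref{dens} gives $f(e)/f(e+t)\le\exp(Ct)$ for $t\ge0$. W.o.p.\ the window has at most $2\ell^2$ near asks. Adding this event to $\Gamma_q$ bounds the third factor by $\exp(C\ell^2\nu^2)\le2$.

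The proof of Theorem \ref{thm2} now applies to the ask quotes. Independent bid noise with density $f$ completes the model.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bibinger(2024)]{B24} Bibinger, M. (2024). Inference on the intraday spot volatility from high-frequency order prices with irregular microstructure noise. \emph{Journal of Applied Probability}, 61:858--885.

\bibitem[Bibinger et~al.(2026a)]{BGJ} Bibinger, M., Gr\"uber, A., and Jirak, M. (2026a). Asset-specific limit order microstructure noise: Parameter estimation and empirical evidence. arXiv:2608.05838.

\bibitem[Bibinger et~al.(2026b)]{BHR} Bibinger, M., Hautsch, N., and Ristig, A. (2026b). Jump detection in high-frequency order prices. \emph{Journal of Econometrics}, 253:106133. arXiv:2403.00819.

\bibitem[Bibinger et~al.(2016)]{BJR} Bibinger, M., Jirak, M., and Rei{\ss}, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. \emph{The Annals of Applied Probability}, 26:2754--2790.

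\bibitem[Clinet and Potiron(2019)]{CP} Clinet, S. and Potiron, Y. (2019). Testing if the market microstructure noise is fully explained by the informational content of some variables from the limit order book. \emph{Journal of Econometrics}, 209:289--337.

\bibitem[Gloter and Jacod(2001)]{GJ} Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM: Probability and Statistics}, 5:225--242.

\bibitem[Gy\"ongy(1986)]{Gy} Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probability Theory and Related Fields}, 71:501--516.

\bibitem[Hansen and Lunde(2006)]{HL} Hansen, P.~R. and Lunde, A. (2006). Realized variance and market microstructure noise. \emph{Journal of Business \& Economic Statistics}, 24:127--161.

\bibitem[Hasbrouck(1993)]{Has} Hasbrouck, J. (1993). Assessing the quality of a security market: A new approach to transaction-cost measurement. \emph{The Review of Financial Studies}, 6:191--212.

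\bibitem[Jacod et~al.(2009)]{JLMPV} Jacod, J., Li, Y., Mykland, P.~A., Podolskij, M., and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. \emph{Stochastic Processes and their Applications}, 119:2249--2276.

\bibitem[Jacod and Protter(2012)]{JP} Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

\bibitem[Kalnina and Linton(2008)]{KL} Kalnina, I. and Linton, O. (2008). Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. \emph{Journal of Econometrics}, 147:47--59.

\bibitem[Li et~al.(2016)]{LXZ} Li, Y., Xie, S., and Zheng, X. (2016). Efficient estimation of integrated volatility incorporating trading information. \emph{Journal of Econometrics}, 195:33--50.

\bibitem[Robert and Rosenbaum(2012)]{RR} Robert, C.~Y. and Rosenbaum, M. (2012). Volatility and covariation estimation when microstructure noise and trading times are endogenous. \emph{Mathematical Finance}, 22:133--164.

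\bibitem[Rogers and Pitman(1981)]{RP} Rogers, L.~C.~G. and Pitman, J.~W. (1981). Markov functions. \emph{The Annals of Probability}, 9:573--582.

\bibitem[Warren(1997)]{War} Warren, J. (1997). Branching processes, the Ray--Knight theorem, and sticky Brownian motion. In \emph{S\'eminaire de Probabilit\'es XXXI}, pages 1--15. Springer.

\bibitem[Zhang et~al.(2005)]{ZMA} Zhang, L., Mykland, P.~A., and A\"it-Sahalia, Y. (2005). A tale of two time scales: Determining integrated volatility with noisy high-frequency data. \emph{Journal of the American Statistical Association}, 100:1394--1411.
\end{thebibliography}
\end{document}
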